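\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\oP}{\mathrm{o}_{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hgamma}{\widehat{\gamma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
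\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large An exact consistency criterion for maximum likelihood estimation\\[1mm]
for affine diffusions with arbitrary drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60J60, 62F12, 62M05.}
\footnote{\textit{Key words and phrases\/}: affine processes, maximum likelihood estimator, non-ergodic diffusions, inconsistency.}

\begin{abstract}
We determine when the maximum likelihood estimator of the drift of a continuously observed affine diffusion on $\RR_+^m\times\RR^n$ is as accurate as its observed information indicates. We assume only a non-degenerate diffusion matrix and the strict Feller condition. The drift may be subcritical, critical, supercritical or any mixture of these. Outside an explicit set of resonant drifts, the likelihood ratio statistic is bounded in probability, every linear parameter with vanishing standard error is estimated consistently, and the characteristic polynomial of the drift matrix is estimated at rate at least $\sqrt T$. At a resonant drift the likelihood ratio statistic grows linearly and the estimator is inconsistent. We also prove asymptotic mixed normality for generic supercritical volatility factors, and we compute the random limit of the estimator in the resonant two-factor model.
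\end{abstract}

\section{Introduction}

Affine diffusions are standard models for interest rates and stochastic volatility, see Duffie, Filipovi\'c and Schachermayer \cite{DFS}. Consider one on $\RR_+^m\times\RR^n$ whose diffusion matrix is non-singular in the interior. After a linear change of coordinates (see Filipovi\'c and Mayerhofer \cite{FM}), it solves the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\begin{cases}
\dd Y^i_t=\bigl(a_i+\sum_{j=1}^m A_{ij}Y^j_t\bigr)\dd t+\sigma_i\sqrt{Y^i_t}\,\dd W^i_t,\qquad i=1,\dots,m,\\[1mm]
\dd X_t=(a_X+A_{XY}Y_t+A_{XX}X_t)\,\dd t+\sum_{i=0}^m\sqrt{Y^i_t}\,s_i^{1/2}\,\dd\widetilde W^i_t .
\end{cases}
\end{equation}
Here $Y^0\equiv1$, $A_{ij}\ge0$ for distinct $i,j\le m$, the $n\times n$ matrices $s_i$ are positive semidefinite, and the Wiener processes are independent. We collect the drift coefficients in a vector $a\in\RR^d$ and a matrix $A\in\RR^{d\times d}$, where $d:=m+n$.

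The subject of this paper is the maximum likelihood estimator (MLE) of $(a,A)$ based on $(Y_t,X_t)_{t\in[0,T]}$, as $T\to\infty$. The diffusion coefficients can be read off from the quadratic variation, and are regarded as known.

For the Cox--Ingersoll--Ross process the MLE was studied in all regimes by Overbeck \cite{Ove} and by Ben Alaya and Kebaier \cite{BK}. Barczy and Pap \cite{BarPap} did the same for the Heston model. In these models the drift depends on one coordinate only.

Bolyog and Pap \cite{BolPap} considered the general two-factor model $m=n=1$. They pointed out that its MLE contains integrals such as $\int_0^T X_t/(s_0+s_1Y_t)\,\dd t$, whose behavior was unknown in the critical and supercritical cases. They therefore turned to conditional least squares, which they treated in the subcritical case and in special critical and supercritical cases. Ben Alaya, Dahbi and Fathallah \cite{BDF1} studied the MLE for $m=1$ and $s_0=0$, in the subcritical case and a special supercritical case. In \cite{BDF2} they record the same obstacle as an open problem.

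More is known when the noise level is constant. Lai and Wei \cite{LW1} proved strong consistency of least squares for scalar autoregressions with arbitrary roots. Basak and Lee \cite{BL} proved it for multidimensional Ornstein--Uhlenbeck processes whose explosive eigenvalues are distinct. Nielsen \cite{Nie} and Phillips and Magdalinos \cite{PM} showed that least squares is inconsistent for vector autoregressions with an explosive root of geometric multiplicity greater than one. In \eqref{SDE}, by contrast, the noise level is random, and it may grow at a different exponential or polynomial rate in each direction.

We treat \eqref{SDE} in every dimension and for every drift satisfying the strict Feller condition. Let $Q_T$ denote twice the logarithm of the likelihood ratio of the MLE to the true parameter. Definition \ref{Def_res} singles out the \emph{resonant} drifts by a finite linear algebraic test. The main result, Theorem \ref{Thm_main}, is the following dichotomy.
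\begin{itemize}
\item If the drift is not resonant, then $Q_T=\OP(1)$. Thus the error in every linear parameter is at most of the order of its standard error. The characteristic polynomial of $A$ is estimated with error $\OP(T^{-1/2})$.
\item If the drift is resonant, then $Q_T$ is of exact order $T$. An explicit linear function of $A$ is estimated inconsistently, although its standard error is $\OP(T^{-1/2})$.
\end{itemize}
Resonance requires an explosive eigenvalue with two independent eigenvectors. This alone is not sufficient, since it also matters which noise reaches the eigenvectors. If there is no such eigenvalue, then at interior parameters the MLE is consistent for every linear parameter that admits a consistent estimator at all (Theorem \ref{Thm_ident}). Section \ref{Sec_super} gives limit laws in the supercritical case. Section \ref{Sec_two} applies the results to the model of \cite{BolPap}.

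The proof of the dichotomy does not need limits of the integrals mentioned above. It rests on one expansion, valid in all regimes: up to an error of the order of the square root of the observed information, the score equals $-T\tau$ for a non-random linear functional $\tau$ (Theorem \ref{Thm_score}). We borrow three ideas. Expressing an explosive component through its future noise is the device of \cite{Nie,PM}. Lemma \ref{Lem_atom} adapts the non-atomicity theorem of Lai and Wei \cite{LW2}. Lemma \ref{Lem_rough} is a pathwise statement of the type of Norris' lemma \cite{Nor}, compare Hairer and Pillai \cite{HP}.

Throughout, consistency means convergence in probability. We do not determine limit laws outside the setting of Sections \ref{Sec_super} and \ref{Sec_two}.

\section{The affine model}

Vectors and matrices of size $d+1$ are indexed by $0,\dots,d$. The unit column vectors are $e_0,\dots,e_d$, and $H_k$ is the $k$-th row of a matrix $H$. The letter $u$ always denotes a complex row vector, and $S[u]:=uSu^*$. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$. The letter $C$ denotes constants which may depend on the model, but not on time or on $u$ and $H$. The relation $f\asymp g$ means $C^{-1}g\le f\le Cg$.

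We fix a non-random initial value in $(0,\infty)^m\times\RR^n$, and we always suppose that
\begin{equation}\label{standing}
\sigma_i>0\quad\text{and}\quad a_i>\sigma_i^2/2\quad\text{for }1\le i\le m,\qquad s_0+\dots+s_m\ \text{is positive definite.}
\end{equation}
The processes $Y^i$ are then strictly positive. With $\xi_t:=(1,Y_t^\top,X_t^\top)^\top$, the SDE \eqref{SDE} reads
\[
\dd\xi_t=B\xi_t\,\dd t+\dd M_t,\qquad B:=\begin{bmatrix}0&0\\a&A\end{bmatrix},\qquad M=\sum_{i=0}^mM^i .
\]
Here the $M^i$ are orthogonal martingales with $\dd\langle M^i\rangle_t=Y^i_tc_i\,\dd t$, where the constant matrices $c_i$ are defined by
\[
c(t):=\sum_{i=0}^mY^i_tc_i=\diag\Bigl(0,\sigma_1^2Y^1_t,\dots,\sigma_m^2Y^m_t,\sum_{i=0}^mY^i_ts_i\Bigr).
\]
By $c(t)^{-1}$ we mean the inverse of the lower right $d\times d$ block, bordered by zeros.

The following proposition, proved in Appendix \ref{App_mom}, describes the size of the noise.

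\begin{Pro}\label{Pro_mom}
Consider the model \eqref{SDE} under \eqref{standing}.

\textup{(i)} For $0\le i\le m$ there are $\lambda_i\ge0$ and an integer $\kappa_i\ge0$ with $\EE Y^i_t\asymp\omega_i(t):=(1+t)^{\kappa_i}\ee^{\lambda_it}$.

\textup{(ii)} After an orthogonal change of the coordinates of $X$,
\[
\bar c(t):=\sum_{i=0}^m\omega_i(t)c_i\asymp\diag\bigl(0,w_1(t),\dots,w_d(t)\bigr),
\]
where each $w_k$ is one of $\omega_0,\dots,\omega_m$.

\textup{(iii)} Put $R_t:=\max_{0\le i\le m}\omega_i(t)/Y^i_t$ and $R'_t:=\max_{0\le i\le m}Y^i_t/\omega_i(t)$. Then $\sup_t\|R_t\|_p<\infty$ for some $p>1$, and $\sup_t\|R'_t\|_q<\infty$ for all $q<\infty$. The variables $\sup_{t\in[s,s+1]}R'_t$, $s\ge0$, are tight.
\end{Pro}

The MLE is equivariant under the change in (ii), so we work in these coordinates. We write $\ell_k$ for the exponential rate of $w_k$. For $x\in\RR^{d+1}$ we have
\begin{equation}\label{weights}
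\frac1{CR'_t}\sum_{k=1}^d\frac{x_k^2}{w_k(t)}\le x^\top c(t)^{-1}x\le CR_t\sum_{k=1}^d\frac{x_k^2}{w_k(t)} .
\end{equation}

For an eigenvalue $\mu$ of $B$, let $P_\mu$ be its spectral projection, and put $N_{\mu j}:=P_\mu(B-\mu)^j$ for $0\le j\le d$. These matrices span the space of polynomials in $B$, and
\begin{equation}\label{exp}
P_\mu\ee^{Bt}=\ee^{\mu t}\sum_j\frac{t^j}{j!}N_{\mu j}.
\end{equation}
For $1\le k\le m$, let $\cR_k$ be the space of row vectors whose last $n$ entries vanish. For $k>m$, let $\cR_k$ be the space of all row vectors. Thus $\cR_k$ describes the regressors in the $k$-th equation, and $\cR_kB\subset\cR_k$.

We call a pair $(k,\mu)$ \emph{explosive} if $2\Re\mu>\ell_k$. For such a pair put
\[
\cU_{k\mu}:=\bigl\{u\in\cR_kP_\mu:\ uB^jc_i=0\ \text{ for all $j\ge0$ and all $i$ with }\omega_i(t)/w_k(t)\to\infty\bigr\}.
\]
This $B$-invariant space consists of the generalized eigenvectors in $\cR_k$ which receive no noise of larger order than the noise of the $k$-th equation.

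\begin{Def}\label{Def_res}
List the sizes of the Jordan blocks of $u\mapsto uB$ on $\cU_{k\mu}$ in non-increasing order. Let $r_{k\mu}$ be the second entry of the list, or $0$ if there is none. The explosive pair $(k,\mu)$ is resonant if some $u\in\cU_{k\mu}$ satisfies
\[
u(B-\mu)^{r_{k\mu}}=0\qquad\text{and}\qquad ue_k\ne0 .
\]
The drift $B$ is resonant if it has a resonant pair.
\end{Def}

\begin{Rem}\label{Rem_res}
If all eigenvalues of $A$ with positive real part have geometric multiplicity one, then every $r_{k\mu}$ is $0$, so $B$ is not resonant.

Suppose next that every $w_k$ is the fastest growing of the $\omega_i$, with rate $\lambda$. Then $\cU_{k\mu}=\cR_kP_\mu$, and $B$ is resonant if and only if some $\mu$ with $\Re\mu>\lambda/2$ has geometric multiplicity at least two. Indeed, given such a $\mu$, take the largest $k$ for which some left eigenvector $u$ of $\mu$ has $ue_k\ne0$. Then $k\ge1$, and $\cR_k$ contains the whole eigenspace.
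\end{Rem}

\section{MLE based on continuous time observations}

Let $\cH$ be the space of real matrices $H$ with $H_0=0$ and $H_k\in\cR_k$ for $k\ge1$. Let $\Theta\subset\cH$ be the set of drifts allowed in \eqref{SDE} and \eqref{standing}. The score and the observed information are
\[
S_T(H):=\int_0^T(H\xi_t)^\top c(t)^{-1}\dd M_t,\qquad G_T(H):=\int_0^T(H\xi_t)^\top c(t)^{-1}H\xi_t\,\dd t,\qquad H\in\cH .
\]
If $B,B+H\in\Theta$, then the two laws on $[0,T]$ are equivalent, with log-likelihood ratio $S_T(H)-\frac12G_T(H)$, see Cheridito, Filipovi\'c and Kimmel \cite{CFK}. As usual, the MLE $\hB_T$ is obtained by maximizing this quadratic function over the whole of $\cH$. Equivalently,
\[
\int_0^T(H\xi_t)^\top c(t)^{-1}(\dd\xi_t-\hB_T\xi_t\,\dd t)=0\qquad\text{for all }H\in\cH .
\]
We denote its lower right block by $\widehat A_T$. The likelihood ratio statistic, and the standard error of a linear functional $\varphi$ on $\cH$, are
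\begin{equation}\label{Q}
Q_T:=G_T(\hB_T-B)=S_T(\hB_T-B)=\sup_{H\ne0}\frac{S_T(H)^2}{G_T(H)},\qquad
\se_T(\varphi):=\sup_{H\ne0}\frac{|\varphi(H)|}{G_T(H)^{1/2}} .
\end{equation}
From now on $T\ge1$. Lemma \ref{Lem_local} below shows that these objects exist.

We need inequalities which hold in all directions at once. Let $F_\alpha$ and $F'_\alpha$ be non-negative random functions on a vector space, depending on an index $\alpha$ (usually time). We write $F_\alpha\preceq F'_\alpha$ if for every $\varepsilon>0$ there is a constant $C$ such that
\[
\PP\bigl(F_\alpha(H)\le CF'_\alpha(H)\ \text{for all }H\bigr)\ge1-\varepsilon\qquad\text{for every }\alpha .
\]
In particular, one may substitute a random, non-adapted $H$ in such a relation.

\begin{Lem}\label{Lem_forms}
Let $F_\alpha$ be random positive semidefinite forms on a fixed finite-dimensional space.

\textup{(i)} If the means are finite, then $F_\alpha\preceq\EE F_\alpha$.

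\textup{(ii)} If $\bar F_\alpha\preceq F_\alpha$ for non-random positive semidefinite forms $\bar F_\alpha$, then $\int\bar F_\alpha\,\pi(\dd\alpha)\preceq\int F_\alpha\,\pi(\dd\alpha)$, uniformly over the non-random measures $\pi$ for which the left side is finite.
\end{Lem}

\Proof
Let $q$ be the dimension, and suppose that $\EE F\le\varepsilon\bar F$ with $\bar F$ non-random. Then $F$ vanishes almost surely on the kernel of $\bar F$, and the trace of $F$ relative to $\bar F$ has mean at most $q\varepsilon$. Hence $\PP(F\le x\bar F)\ge1-q\varepsilon/x$ for $x>0$. This gives (i).

For (ii), choose $C$ so that the event $\Omega_\alpha$ on which $\bar F_\alpha\le CF_\alpha$ fails has probability at most $\varepsilon$. By the first part, $\int\mathbf 1_{\Omega_\alpha}\bar F_\alpha\,\dd\pi\le\frac12\int\bar F_\alpha\,\dd\pi$ with probability at least $1-2q\varepsilon$. In that case $\int\bar F_\alpha\,\dd\pi\le2C\int F_\alpha\,\dd\pi$.
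\proofend

\begin{Lem}\label{Lem_local}
Put $\Gamma_s(u):=\sum_{\mu,j}\bigl(|uN_{\mu j}\xi_s|^2+\bar c(s)[uN_{\mu j}]\bigr)$. Then
\begin{equation}\label{local}
\sum_{k=1}^d\frac{\Gamma_s(H_k)}{w_k(s)}\preceq G_{s+1}(H)-G_s(H),\qquad s\ge0 .
\end{equation}
In particular $|H|^2\preceq G_1(H)$, so the MLE exists and is unique almost surely.
\end{Lem}

\Proof
Apply Lemma \ref{Lem_rough} to $(\xi_{s+t})_{t\in[0,1]}$ with $L=B$ and $\Sigma=\bar c(s)$. Its hypotheses hold uniformly in $s$ by Proposition \ref{Pro_mom}. Each $N_{\mu j}$ is a polynomial in $B$, so $\Gamma_s(u)\preceq\int_s^{s+1}|u\xi_t|^2\dd t$. Now \eqref{local} follows from \eqref{weights} and the tightness of $\sup_{[s,s+1]}R'$. The form $\Gamma_0$ is non-random, and it is positive definite because $\xi_0\xi_0^\top+\bar c(0)$ is.
\proofend

\section{Asymptotic behavior of the information and the score}

We split $\xi$ into an exponential polynomial with random coefficients and a remainder. The splitting depends on the equation in which $\xi$ serves as a regressor. For $1\le k\le d$, $0\le i\le m$ and an eigenvalue $\mu$, put
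\[
U^{i\mu}_t:=\int_0^t\ee^{-Bs}P_\mu\,\dd M^i_s,\qquad
z=z(k,i,\mu):=\begin{cases}\infty&\text{if }2\Re\mu>\lambda_i,\\ T&\text{if }2\Re\mu=\lambda_i>\ell_k,\\ 0&\text{otherwise.}\end{cases}
\]
In the first case the martingale $U^{i\mu}$ is bounded in every $L^q$, so it converges. Define
\[
\eta^{ki\mu}_t:=\ee^{Bt}(U^{i\mu}_t-U^{i\mu}_z),\qquad
V^k:=\xi_0+\sum_{i,\mu}U^{i\mu}_z,\qquad
V:=\xi_0+\sum_{i,\mu:\,2\Re\mu>\lambda_i}U^{i\mu}_\infty .
\]
The vectors $V^k$ and $V$ are real, and $V$ depends neither on $k$ nor on $T$. By variation of constants,
\begin{equation}\label{split}
H\xi_t=f^H(t)+g^H(t),\qquad f^H_k(t):=H_k\ee^{Bt}V^k,\qquad g^H_k(t):=\sum_{i,\mu}H_k\eta^{ki\mu}_t,
\end{equation}
where the coordinates with index $0$ are zero. The remainder $g^H$ is measured by the non-random form
\begin{equation}\label{D}
D_T(H):=\sum_{k,i,\mu,j}c_i[H_kN_{\mu j}]\int_0^T(1+t)^{(2j+1)\chi}\,\frac{\omega_i(t)}{w_k(t)}\,\dd t,
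\end{equation}
where $\chi:=1$ if $2\Re\mu=\lambda_i=\ell_k$, and $\chi:=0$ otherwise.

\begin{Lem}\label{Lem_var}
Put $v^{ki\mu}_t(u):=\bigl|\int_z^t\omega_i(s)\,c_i[uP_\mu\ee^{B(t-s)}]\,\dd s\bigr|$. Then $\|u\eta^{ki\mu}_t\|_q^2\le C_qv^{ki\mu}_t(u)$ for all $q\ge2$, and
\begin{gather}
v^{ki\mu}_t(u)\le C\omega_i(t)\sum_jc_i[uN_{\mu j}]\qquad\text{if }2\Re\mu\ne\lambda_i,\label{v1}\\
\int_0^T\frac{v^{ki\mu}_t(H_k)}{w_k(t)}\,\dd t\le CD_T(H),\qquad
\EE\int_0^T(g^H)^\top c^{-1}g^H\,\dd t\le CD_T(H).\label{v2}
\end{gather}
\end{Lem}

\Proof
The $L^q$ bound follows from the Burkholder--Davis--Gundy and Minkowski inequalities and Proposition \ref{Pro_mom}. By \eqref{exp},
\[
v^{ki\mu}_t(u)\le C\omega_i(t)\sum_jc_i[uN_{\mu j}]\,
\biggl|\int_z^t|t-s|^{2j}\bigl(1+(s-t)^+\bigr)^{\kappa_i}\ee^{(2\Re\mu-\lambda_i)(t-s)}\,\dd s\biggr| .
\]
If $2\Re\mu\ne\lambda_i$, then the last integral is bounded by the choice of $z$. This proves \eqref{v1}, and the first inequality of \eqref{v2} in this case.

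Let $2\Re\mu=\lambda_i$. If $\lambda_i=\ell_k$, then the integral is at most $t^{2j+1}$, a factor included in \eqref{D}. If $\lambda_i<\ell_k$, then the same factor is absorbed by the exponential decay of $\omega_i/w_k$. If $\lambda_i>\ell_k$, then the integral is at most a polynomial in $T-t$, which is absorbed by the exponential growth of $\omega_i/w_k$. The second inequality of \eqref{v2} follows from the first by \eqref{weights} and H\"older's inequality.
\proofend

The polynomial part $f^H$ may vanish for a suitable random $H$. The next result shows that no choice of $H$ brings the information below $D_T(H)$. For a vector function $f$, put $|f|_T^2:=\sum_{k=1}^d\int_0^Tf_k(t)^2w_k(t)^{-1}\dd t$.

\begin{Pro}\label{Pro_info}
For every $B\in\Theta$ we have $G_T(H)\preceq|f^H|_T^2+D_T(H)\preceq G_T(H)$.
\end{Pro}

\Proof
We first prove $D_T\preceq G_T$. For $T\le3$ this follows from $|H|^2\preceq G_1(H)$. Keep only the non-random part of $\Gamma_s$ in \eqref{local}, and sum over the integers $s\le T-1$ by Lemma \ref{Lem_forms}(ii). This bounds the terms of \eqref{D} with $\chi=0$.

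For the other terms fix $k$ and $\mu$ with $2\Re\mu=\ell_k$. Let $I:=\{i:\lambda_i=\ell_k\}$ and
\[
\zeta_t:=P_\mu\xi_t-\sum_{i\notin I}\eta^{ki\mu}_t=\ee^{Bt}\Bigl(P_\mu V+\sum_{i\in I}U^{i\mu}_t\Bigr).
\]
By \eqref{v1} and Lemma \ref{Lem_forms}(i), $|u\zeta_s|^2\preceq\Gamma_s(u)$. Hence
\begin{equation}\label{local2}
|H_k\zeta_s|^2/w_k(s)\preceq G_{s+1}(H)-G_s(H).
\end{equation}
For $h\ge1$, the process $\ee^{-\mu ht}\zeta_{h+ht}$, $t\in[0,1]$, solves a linear equation driven only by the $M^i$ with $i\in I$. Lemma \ref{Lem_rough} applies to it, uniformly in $h$, with the nilpotent matrix $L=hN_{\mu1}$ and with $\Sigma=h\sum_{i\in I}\omega_i(h)P_\mu c_iP_\mu^*$. The initial value is not adapted, but the lemma covers all initial values simultaneously. Put
\[
F_h(u):=\sum_{i\in I}\sum_jh^{2j+1}\frac{\omega_i(h)}{w_k(h)}\,c_i[uN_{\mu j}],
\]
and note that $w_k(s)\asymp\ee^{\ell_k(s-h)}w_k(h)$ on $[h,2h]$. Given $\varepsilon>0$, we obtain $\delta>0$ with the following property. With probability at least $1-\varepsilon$, for every $u$ we have $|u\zeta_s|^2/w_k(s)\ge\delta F_h(u)$ on a subset of $[h,2h]$ of measure at least $\delta h$.

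Now choose the constant in \eqref{local2} so that the inequality fails with probability at most $\varepsilon\delta/2$ for each $s$. By Fubini's theorem and Markov's inequality, with probability at least $1-\varepsilon$ it fails on a subset of $[h,2h]$ of measure at most $\delta h/2$. Integration over $s$ gives
\[
hF_h(H_k)\preceq G_{2h+1}(H)-G_h(H).
\]
Sum this over the $h\in\{1,2,4,\dots\}$ with $2h+1\le T$, using Lemma \ref{Lem_forms}(ii). Each point lies in at most two of the intervals $[h,2h+1]$. For $i\in I$ the ratio $\omega_i/w_k$ is a power of $1+t$, so the sum on the left is comparable with the corresponding terms of \eqref{D}. Thus $D_T\preceq G_T$.

Let $\mathcal E$ be the finite-dimensional space of real vector functions $f$ such that $f_0=0$ and each $f_k$ is a linear combination of the entries of $\ee^{Bt}$. By \eqref{weights} and the two parts of Lemma \ref{Lem_forms},
\[
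\int_0^Tf^\top c^{-1}f\,\dd t\preceq|f|_T^2\preceq\int_0^Tf^\top c^{-1}f\,\dd t\qquad\text{on }\mathcal E .
\]
By \eqref{v2} and Lemma \ref{Lem_forms}(i), $\int_0^T(g^H)^\top c^{-1}g^H\,\dd t\preceq D_T(H)\preceq G_T(H)$. Since $f^H\in\mathcal E$, both assertions follow from \eqref{split} and the triangle inequality.
\proofend

For an explosive pair write $H_kP_\mu=x_{k\mu}+y_{k\mu}$, where $x_{k\mu}$ is the orthogonal projection of $H_kP_\mu$ onto $\cU_{k\mu}$. Define
\begin{equation}\label{tau}
\tau(H):=\sum_{(k,\mu)\ \mathrm{explosive}}x_{k\mu}e_k .
\end{equation}
This non-random linear functional is real, since conjugate eigenvalues give conjugate terms. It does not involve the column of $H$ with index $0$, since $e_0^\top P_\mu=0$ for $\mu\ne0$.

\begin{Thm}\label{Thm_score}
Consider the model \eqref{SDE} under \eqref{standing}, with an arbitrary drift. Then
\[
\bigl(S_T(H)+T\tau(H)\bigr)^2\preceq G_T(H)\qquad\text{and}\qquad T\tau(H)^2\preceq G_T(H).
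\]
\end{Thm}

\Proof
Let $(k,\mu)$ be explosive. Sum $c_i[uN_{\mu j}]$ over all $j$ and over the $i$ with $\omega_i/w_k\to\infty$. The resulting form on $\cR_kP_\mu$ has kernel $\cU_{k\mu}$. For these $i$ we have $1+t\le C\omega_i(t)/w_k(t)$. Hence
\begin{equation}\label{y}
T^2|y_{k\mu}|^2\le CD_T(H).
\end{equation}
By Proposition \ref{Pro_mom}(ii), $|ue_k|^2\le C\bar c(t)[u]/w_k(t)$, so $T|H_kP_\mu e_k|^2\le CD_T(H)$. Together with \eqref{y} and Proposition \ref{Pro_info}, this proves the second assertion.

For the first assertion, put
\[
J^k_t:=\int_0^te_k^\top c(s)^{-1}\dd M_s,\qquad L^k_t:=\int_0^{t\wedge T}H_k\ee^{Bs}\,\dd J^k_s .
\]
Note that $\dd\langle J^k\rangle_t=(c(t)^{-1})_{kk}\,\dd t\le CR_tw_k(t)^{-1}\dd t$. We have
\begin{equation}\label{score}
S_T(H)=\sum_kL^k_TV^k+\sum_{k,i,\mu}\biggl(\int_0^T\dd L^k_t\,U^{i\mu}_t-L^k_TU^{i\mu}_z\biggr).
\end{equation}
Call a term negligible if its squared modulus is $\preceq G_T(H)$.

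The first sum in \eqref{score} is the value at $f^H$ of the random linear functional $f\mapsto\int_0^Tf^\top c^{-1}\dd M$ on $\mathcal E$. For non-random $f$ this integral has second moment at most $C|f|_T^2$. By Lemma \ref{Lem_forms}(i) and Proposition \ref{Pro_info}, the first sum is negligible.

A term of the second sum with $z=0$ is the It\^o integral $\int_0^TH_k\eta^{ki\mu}_t\,\dd J^k_t$. Its second moment is at most $CD_T(H)$ by Lemma \ref{Lem_var}, so it is negligible too. If $z\ge T$, then integration by parts turns the term into
\begin{equation}\label{parts}
-\int_0^zL^k_t\,\dd U^{i\mu}_t-\int_0^TH_kP_\mu\,Y^i_tc_i\,c(t)^{-1}e_k\,\dd t .
\end{equation}
Apply H\"older's inequality, and then the Burkholder--Davis--Gundy and Minkowski inequalities in $L^{2p}$. The second moment of the stochastic integral in \eqref{parts} is
\begin{align*}
\int_0^z\EE\bigl(Y^i_t\,c_i[L^k_t\ee^{-Bt}P_\mu]\bigr)\dd t
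&\le C\int_0^z\omega_i(t)\int_0^{t\wedge T}\frac{c_i[H_kP_\mu\ee^{B(s-t)}]}{w_k(s)}\,\dd s\,\dd t\\
&=C\int_0^T\frac{v^{ki\mu}_s(H_k)}{w_k(s)}\,\dd s\le CD_T(H).
\end{align*}
So only the Lebesgue integrals in \eqref{parts} remain.

If $(k,\mu)$ is not explosive, then $z\ge T$ forces $\lambda_i<\ell_k$. Since $Y^i_tc_i\le c(t)$, the Cauchy--Schwarz inequality bounds the integrand by $C|H|(Y^i_tR_t/w_k(t))^{1/2}$. The mean of the last factor is integrable on $\RR_+$, and $|H|^2\preceq G_T(H)$. Hence the term is negligible.

If $(k,\mu)$ is explosive, then $z\ge T$ exactly when $\lambda_i\le2\Re\mu$. For all other $i$ we have $x_{k\mu}c_i=0$. Summing over $i$, the contribution of $x_{k\mu}$ is therefore
\[
-\int_0^Tx_{k\mu}\,c(t)c(t)^{-1}e_k\,\dd t=-Tx_{k\mu}e_k .
\]
By Theorem \ref{Thm_Ste}, applied to the matrix obtained by stacking the $c_i^{1/2}$ and deleting column $0$, the matrices $Y^i_tc_ic(t)^{-1}$ are bounded by a non-random constant. So the contribution of $y_{k\mu}$ is at most $CT|y_{k\mu}|$, which is negligible by \eqref{y}.
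\proofend

\section{Consistency of MLE}

By Theorem \ref{Thm_score}, it remains to decide whether $T\tau$ is negligible. We need two lemmas about $V$. Call $u$ \emph{frozen} if, for some $\mu$, we have $u=uP_\mu$ and $uB^jc_i=0$ for all $j\ge0$ and all $i$ with $\lambda_i\ge2\Re\mu$. All elements of the spaces $\cU_{k\mu}$ are frozen. If $\Re\mu\le0$, then a frozen vector annihilates every $c_i$, so it is a multiple of $e_0^\top$.

\begin{Lem}\label{Lem_atom}
If $u\ne0$ is non-random and frozen, then $\PP(uV=0)=0$.
\end{Lem}

\Proof
Since $e_0^\top V=1$, we may assume $\Re\mu>0$. Let $(\cF_t)$ be the underlying filtration. We have
\[
uV=x_t+\Delta_t,\qquad x_t:=u\ee^{-Bt}\xi_t,\qquad\Delta_t:=\int_t^\infty u\ee^{-Bs}\,\dd M_s .
\]
The measure $\bar c(s)[u\ee^{-Bs}]\,\dd s$ on $(t,\infty)$ has finite positive mass $b_t$. Let $\pi_t$ be its normalization. Put $\alpha_t:=\EE(|\Delta_t|^2\,|\,\cF_t)$ and $\beta_t:=\EE(|\Delta_t|^4\,|\,\cF_t)$. Then $\EE\beta_t\le Cb_t^2$ by the Burkholder--Davis--Gundy inequality. By Jensen's inequality,
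\[
\alpha_t\ge b_t\EE\Bigl(\int R_s^{-1}\pi_t(\dd s)\,\Big|\,\cF_t\Bigr)\ge b_t\Big/\EE\Bigl(\int R_s\,\pi_t(\dd s)\,\Big|\,\cF_t\Bigr).
\]
Hence the variables $\beta_t/\alpha_t^2$ are tight. The Cauchy--Schwarz inequality gives
\[
\PP(uV\ne0\,|\,\cF_t)\ge\frac{(|x_t|^2+\alpha_t)^2}{8(|x_t|^4+\beta_t)}\ge\frac{\alpha_t^2}{8\beta_t}.
\]
By L\'evy's zero-one law, the left side tends to $0$ almost surely on $\{uV=0\}$. Tightness forces this event to be null.
\proofend

\begin{Lem}\label{Lem_alg}
For an explosive pair, put $\cK_{k\mu}:=\{u\in\cU_{k\mu}:uB^jV=0\text{ for all }j\ge0\}$. If the pair is not resonant, then almost surely $ue_k=0$ for all $u\in\cK_{k\mu}$. If it is resonant, then almost surely $ue_k=1$ for some $u\in\cK_{k\mu}$.
\end{Lem}

\Proof
Write $N:=B-\mu$ and $r:=r_{k\mu}$. The space $\cU_{k\mu}N^r$ consists of at most one Jordan block, so up to scalars it contains at most one eigenvector $u_0$. If $u\in\cK_{k\mu}$ and $uN^r\ne0$, then the last non-zero vector $uN^j$ is a multiple of $u_0$, whence $u_0V=0$. By Lemma \ref{Lem_atom}, $\cK_{k\mu}N^r=\{0\}$ almost surely. This proves the first assertion.

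Let the pair be resonant, and consider an outcome for which $ue_k=0$ on $\cK_{k\mu}$. By linear duality there are numbers $q_l$ with
\[
ue_k=\sum_lq_l\,uN^lV\qquad\text{for all }u\in\cU_{k\mu}.
\]
By resonance, $q_l\ne0$ for some $l<r$. Let $j<r$ be the smallest such index. At least two Jordan blocks have size greater than $j$. Hence $\cU_{k\mu}$ has a two-dimensional subspace on which $N^j$ is injective and $N^{j+1}$ vanishes. This subspace contains a vector $u_j\ne0$ with $u_je_k=0$, which we choose non-randomly for each $j<r$. The displayed identity gives $u_jN^jV=0$, although $u_jN^j\ne0$. By Lemma \ref{Lem_atom}, such outcomes form a null set.
\proofend

The following theorem is the main result of the paper.

\begin{Thm}\label{Thm_main}
Consider the model \eqref{SDE} under \eqref{standing}, with an arbitrary drift $B$, and let $T\to\infty$.

\textup{(i)} If $B$ is not resonant, then $Q_T=\OP(1)$. Consequently,
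\[
\sup_{\varphi\ne0}\frac{|\varphi(\hB_T)-\varphi(B)|}{\se_T(\varphi)}=\OP(1).
\]
Moreover, the coefficients of the characteristic polynomials of $\widehat A_T$ and $A$ differ by $\OP(T^{-1/2})$.

\textup{(ii)} If $B$ is resonant, then both $Q_T/T$ and $T/Q_T$ are $\OP(1)$. The functional \eqref{tau} satisfies
\[
\se_T(\tau)=\OP(T^{-1/2}),\qquad\tau(\hB_T)-\tau(B)=-\frac{Q_T}T+\OP(T^{-1/2}).
\]

In particular, the MLE is consistent for every linear functional whose standard error tends to zero if and only if $B$ is not resonant.
\end{Thm}

\Proof
Theorem \ref{Thm_score}, \eqref{Q} and the triangle inequality give, for every $B$,
\begin{equation}\label{Qse}
Q_T^{1/2}=T\se_T(\tau)+\OP(1),\qquad\se_T(\tau)=\OP(T^{-1/2}).
\end{equation}

(i) Fix an explosive pair and $0<\delta<2\Re\mu-\ell_k$. By \eqref{exp}, the coefficient of $t^j\ee^{\mu t}/j!$ in $f^H_k$ is $H_kN_{\mu j}V^k$. The functions $t^j\ee^{\mu t}$, over all $\mu$ and $j$, are linearly independent on $[0,1]$. Translating the interval $[T-1,T]$ to $[0,1]$, we obtain
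\[
|H_kN_{\mu j}V^k|^2\le CT^{2d}\ee^{-2T\Re\mu}\int_{T-1}^Tf^H_k(t)^2\,\dd t\le C\ee^{-\delta T}|f^H|_T^2 .
\]
Next, $H_kN_{\mu j}(V^k-V)$ is the sum of $H_kN_{\mu j}U^{i\mu}_T$ over the $i$ with $\lambda_i=2\Re\mu$. Its second moment is at most
\[
CT^C\sum_{i:\,\lambda_i=2\Re\mu}\sum_lc_i[H_kN_{\mu l}]\le C\ee^{-\delta T}D_T(H).
\]
By Lemma \ref{Lem_forms}(i) and Proposition \ref{Pro_info}, $\ee^{\delta T}|H_kN_{\mu j}V|^2\preceq G_T(H)$. With \eqref{y} this yields
\[
T^2|x_{k\mu}N_{\mu j}V|^2\preceq G_T(H).
\]
By Lemma \ref{Lem_alg}, there is an almost surely finite random variable $K$, not depending on $T$, such that $|ue_k|\le K\max_j|uN_{\mu j}V|$ on $\cU_{k\mu}$. Therefore $T^2\tau(H)^2\preceq G_T(H)$, and \eqref{Qse} gives $Q_T=\OP(1)$. The supremum in the statement equals $Q_T^{1/2}$.

For the characteristic polynomial, regard $\bar c(t)$ as a $d\times d$ matrix. Put $E:=\widehat A_T-A$ and $K_t:=\sum_{j<d}A^j\bar c(t)(A^j)^\top$. Since $K_t\ge\bar c(t)$, Proposition \ref{Pro_info} gives
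\[
\int_0^T|K_t^{-1/2}EK_t^{1/2}|^2\,\dd t\le\int_0^T\tr\bigl(\bar c(t)^{-1}EK_tE^\top\bigr)\dd t\le CD_T(\hB_T-B)=\OP(1).
\]
Hence $|K_t^{-1/2}EK_t^{1/2}|=\OP(T^{-1/2})$ at some random $t\in[0,T]$. By the Cayley--Hamilton theorem, $AK_tA^\top\le CK_t$, so $|K_t^{-1/2}AK_t^{1/2}|\le C$ for all $t$. The coefficients of the characteristic polynomial are locally Lipschitz and invariant under conjugation, and the claim follows.

(ii) Take a resonant pair and the random vector $u\in\cK_{k\mu}$ of least norm with $ue_k=1$. Put $H:=e_k\Re u\in\cH$. Then $\tau(H)=1$. Since $u$ is frozen, $u\ee^{Bt}V^k=u\ee^{Bt}V=0$, so $f^H=0$. Every non-zero term of $D_T(H)$ has $\chi=0$ and $\omega_i\le Cw_k$, so $D_T(H)\le CT|u|^2$. By Proposition \ref{Pro_info},
\[
\se_T(\tau)^{-2}\le G_T(H)=\OP(T).
\]
Together with \eqref{Qse}, this shows that $Q_T$ has exact order $T$. Finally, substituting $\hB_T-B$ in Theorem \ref{Thm_score} gives $Q_T+T\tau(\hB_T-B)=\OP(Q_T^{1/2})=\OP(T^{1/2})$.
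\proofend

The theorem shows in particular that resonance of $B$ does not depend on the coordinates chosen in Proposition \ref{Pro_mom}(ii). Next we compare the MLE with arbitrary estimators. Let $\cH_0:=\{H\in\cH:\EE G_\infty(H)<\infty\}$.

\begin{Thm}\label{Thm_ident}
Consider the model \eqref{SDE} under \eqref{standing}. Suppose that every eigenvalue of $A$ with positive real part has geometric multiplicity one, and let $\varphi$ be a linear functional. If $\varphi$ vanishes on $\cH_0$, then $\varphi(\hB_T)\stoch\varphi(B)$. If it does not, and $B$ is an interior point of $\Theta$, then no estimator of $\varphi$ is consistent at all points of a neighborhood of $B$.
\end{Thm}

\Proof
We show that almost surely every $H$ with $G_\infty(H)<\infty$ belongs to $\cH_0$. By Proposition \ref{Pro_info} and Fatou's lemma, almost surely there is a finite $K$ such that $|f^H|_T^2+D_T(H)\le KG_T(H)$ holds for all $H$, for arbitrarily large integers $T$. Fix such an outcome and an $H$ with $G_\infty(H)<\infty$.

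Then $D_\infty(H)<\infty$, so $H_kN_{\mu j}c_i=0$ whenever $\lambda_i>\ell_k$. Thus $f^H_k(t)=H_k\ee^{Bt}V$ does not depend on $T$, and it lies in $L^2(\dd t/w_k)$. An exponential polynomial lies in this space only if each of its terms does. Suppose that
\begin{equation}\label{div}
\int_0^\infty t^{2j}\ee^{2t\Re\mu}w_k(t)^{-1}\dd t=\infty,
\end{equation}
and put $u:=H_kN_{\mu j}$. Then $uB^lV=0$ for all $l\ge0$. Also $u$ is frozen, because \eqref{div} makes the integrals in $D_\infty$ infinite for $\lambda_i\ge2\Re\mu$ and all indices $j'\ge j$. If $u\ne0$, then some frozen eigenvector annihilates $V$. There are only finitely many frozen eigendirections, so Lemma \ref{Lem_atom} excludes this almost surely.

Hence $D_\infty(H)<\infty$, and $H_kN_{\mu j}=0$ whenever \eqref{div} holds. Every matrix with these two properties belongs to $\cH_0$. This follows from \eqref{split}, \eqref{v2}, \eqref{weights} and H\"older's inequality, since $V$ has all moments.

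Suppose that $\se_T(\varphi)$ does not tend to $0$ for some outcome. Then there are $H^T\in\cH$ with $\varphi(H^T)=1$ and $G_T(H^T)$ bounded. Since $G_1$ is positive definite and $G_T$ increases, they have a limit point $H$ with $\varphi(H)=1$ and $G_\infty(H)<\infty$. So if $\varphi$ vanishes on $\cH_0$, then $\se_T(\varphi)\to0$ almost surely, and Theorem \ref{Thm_main}(i) applies.

Otherwise, take a small $H\in\cH_0$ with $\varphi(H)\ne0$. The Kullback--Leibler divergence of the law under $B$ from the law under $B+H$ on $[0,T]$ is $\frac12\EE G_T(H)$, which is bounded in $T$. Hence no test separates $B$ from $B+H$ consistently, and no estimator of $\varphi$ is consistent at both points.
\proofend

\section{Asymptotic behavior of MLE: supercritical case}\label{Sec_super}

In this section we suppose that $m\ge1$ and that
\begin{equation}\label{irr}
A_Y:=(A_{ij})_{i,j\le m}\ \text{is irreducible with Perron root }\lambda>0,\qquad s_1+\dots+s_m\ \text{is positive definite.}
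\end{equation}
Then $\omega_i(t)=w_k(t)=\ee^{\lambda t}$ for all $i,k\ge1$. The matrix $\ee^{-\lambda t}\ee^{A_Yt}$ converges. By variation of constants and dominated convergence, $\ee^{-\lambda t}Y_t$ converges in $L^2$. The limit has positive coordinates by Proposition \ref{Pro_mom}(iii). Hence, for a random matrix $c_\infty$,
\begin{equation}\label{cinf}
\ee^{-\lambda t}c(t)\to c_\infty\ \text{ in }L^2,\qquad\ee^{\lambda t}c(t)^{-1}\to c_\infty^{-1}\ \text{ in }L^{p'}\text{ for }1<p'<p .
\end{equation}

The rates of convergence change at $\Re\mu=\lambda/2$, the threshold known from multitype branching processes, see Kesten and Stigum \cite{KS}. Put $P:=\sum_{\Re\mu>\lambda/2}P_\mu$. Write $H\in\cH$ uniquely as $H^++H^-+H^\circ$, where $H^+:=HP$, the column $0$ of $H^-$ vanishes, and all other columns of $H^\circ$ vanish. Denote the corresponding subspaces by $\cH^+$, $\cH^-$ and $\cH^\circ$. Define
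\begin{align*}
\Lambda_TH&:=\ee^{\lambda T/2}H^+\ee^{-BT}+T^{-1/2}H^-+H^\circ,\\
G^*(H)&:=\int_0^\infty\ee^{\lambda t}(H^+\ee^{-Bt}V)^\top c_\infty^{-1}H^+\ee^{-Bt}V\,\dd t\\
&\qquad+\int_0^\infty\ee^{-\lambda t}\tr\bigl(c_\infty^{-1}H^-\ee^{Bt}c_\infty(H^-\ee^{Bt})^\top\bigr)\dd t .
\end{align*}

\begin{Thm}\label{Thm_CLT}
Consider the model \eqref{SDE} under \eqref{standing} and \eqref{irr}. Suppose that $B$ is not resonant and that no eigenvalue has real part $\lambda/2$. Then $G^*$ is almost surely positive definite on $\cH^+\oplus\cH^-$. The component of $\Lambda_T^{-1}(\hB_T-B)$ in this space converges in distribution to $(G^*)^{-1/2}Z$, where $Z$ is standard normal and independent of $G^*$. For every non-zero linear functional $\varphi$ on $\cH$ which depends only on $A$,
\[
\frac{\varphi(\hB_T)-\varphi(B)}{\se_T(\varphi)}\distr\mathcal N(0,1)\qquad\text{as }T\to\infty .
\]
\end{Thm}

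\Proof
We have $P\ee^{-Bt}\xi_t\to PV$ in every $L^q$. Substituting $T-t$ for $t$ and using \eqref{cinf}, we get $G_T(\Lambda_TH^+)\stoch G^*(H^+)$. If $G^*(H^+)=0$ with $H^+\ne0$, then a left eigenvector with $\Re\mu>\lambda/2$ annihilates $V$. By Remark \ref{Rem_res} and Lemma \ref{Lem_atom}, this has probability zero.

The process $\phi_t:=\ee^{-\lambda t/2}(I-P)\xi_t$ solves
\[
\dd\phi_t=L\phi_t\,\dd t+\ee^{-\lambda t/2}(I-P)\,\dd M_t,
\]
where $L:=B-\lambda/2$ is stable on the range of $I-P$. So $\phi$ is bounded in every $L^q$. By It\^o's formula, $\Phi_T:=T^{-1}\int_0^T\phi_t\phi_t^\top\dd t$ satisfies
\[
L\Phi_T+\Phi_TL^\top+(I-P)c_\infty(I-P)^\top\stoch0 .
\]
Solving this Lyapunov equation and using \eqref{cinf}, we get $G_T(\Lambda_TH^-)\stoch G^*(H^-)$. The limit is positive for $H^-\ne0$, since its integrand is positive at $t=0$.

The integrands of $G_T(\Lambda_TH^+)$, $G_T(\Lambda_TH^-)$ and $G_T(H^\circ)$ have means of order at most $\ee^{-\delta(T-t)}$, $T^{-1}$ and $\ee^{-\lambda t}$, respectively, for some $\delta>0$. By the Cauchy--Schwarz inequality the mixed terms vanish in the limit, so
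\[
G_T(\Lambda_TH)\stoch G^*(H)+G_\infty(H^\circ).
\]
The limit is positive definite on $\cH$, and $S_T$ is bounded in $L^2$ on $\cH^\circ$. On $\cH^+\oplus\cH^-$ we have $\Lambda_T\to0$, so Theorem \ref{Thm_Zan} gives $(S_T\circ\Lambda_T,G^*)\distr((G^*)^{1/2}Z,G^*)$ there. This proves the first convergence, jointly with $G^*$.

The functional $\varphi\circ\Lambda_T$ vanishes on $\cH^\circ$. Consider a subsequence along which the non-random unit vectors $\varphi\circ\Lambda_T/|\varphi\circ\Lambda_T|$ converge to some $x$. Along it, the studentized error converges in distribution to $x^\top(G^*)^{-1/2}Z/(x^\top(G^*)^{-1}x)^{1/2}$. This variable is standard normal for every $x$.
\proofend

\section{Asymptotic behavior of MLE: the two-factor model}\label{Sec_two}

The model of Bolyog and Pap \cite{BolPap} is
\begin{equation}\label{two}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
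\dd X_t=(\alpha-\beta Y_t-\gamma X_t)\,\dd t+\sigma_2\sqrt{Y_t}\,\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd W'_t\bigr)+\sigma_3\,\dd W''_t ,
\end{cases}
\end{equation}
with independent Wiener processes $W,W',W''$. Put $r:=\varrho\sigma_2/\sigma_1$. The process $(Y,X-rY)$ has the form \eqref{SDE} with
\[
s_0=\sigma_3^2,\qquad s_1=(1-\varrho^2)\sigma_2^2,\qquad A=-\begin{bmatrix}b&0\\ \beta-r(b-\gamma)&\gamma\end{bmatrix}.
\]

\begin{Thm}\label{Thm_two}
Consider the model \eqref{two} with $\sigma_1>0$, $a>\sigma_1^2/2$, $s_0+s_1>0$ and arbitrary $b,\alpha,\beta,\gamma\in\RR$, all five drift parameters being estimated. The drift is resonant if and only if
\begin{equation}\label{res2}
b=\gamma<0,\qquad\beta=0,\qquad s_1>0 .
\end{equation}

\textup{(i)} If \eqref{res2} fails, then $Q_T=\OP(1)$, and $\widehat b_T-b$ and $\hgamma_T-\gamma$ are $\OP(T^{-1/2})$.

\textup{(ii)} Let $b<0$ and $s_1>0$, and suppose that \eqref{res2} fails. If $\gamma<b/2$, then $\ee^{(b/2-\gamma)T}(\hgamma_T-\gamma)$ has a non-degenerate mixed normal limit. If $\gamma>b/2$, then
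\[
\sqrt T\,(\hgamma_T-\gamma)\distr\mathcal N\Biggl(0,\ \frac{(2\gamma-b)s_1}{s_1+\bigl(\frac{\sigma_1\beta}{b-\gamma}-\varrho\sigma_2\bigr)^2}\Biggr).
\]

\textup{(iii)} If \eqref{res2} holds, then $\widehat b_T\stoch b$. However, with $(V_Y,V_X):=\lim_{t\to\infty}\ee^{bt}(Y_t,X_t)$,
\[
\hgamma_T\stoch\gamma\,\frac{(\sigma_1V_X-\varrho\sigma_2V_Y)^2}{(\sigma_1V_X-\varrho\sigma_2V_Y)^2+s_1V_Y^2},
\]
and this limit lies in $(\gamma,0)$ almost surely.
\end{Thm}

\Proof
A positive eigenvalue of $A$ has two independent eigenvectors exactly when $b=\gamma<0$ and $\beta=0$. If in addition $s_1>0$, then the drift is resonant by Remark \ref{Rem_res}. If instead $s_1=0$, then $w_2=1$, the spaces $\cU_{1,-b}$ and $\cU_{2,-b}$ are one-dimensional, and the drift is not resonant.

(i) We have $T(H_{11}^2+H_{22}^2)\le CD_T(H)$, so Theorem \ref{Thm_main} and Proposition \ref{Pro_info} apply.

(ii) We use Theorem \ref{Thm_CLT} with $\lambda=-b$. If $\gamma<b/2$, then $\cH^-=\{0\}$, and $Be_2=-\gamma e_2$ gives $(\Lambda_TH)_{22}=\ee^{(\gamma-b/2)T}H_{22}$. If $\gamma>b/2$, then the entry $H_{22}$ vanishes on $\cH^+$. In this case $\cH^-$ is spanned by $H=e_2\,(0,-x,1)$ with $x:=\beta/(b-\gamma)-r$, because $(-x,1)A=-\gamma(-x,1)$. For this matrix $G^*(H)=(s_1+\sigma_1^2x^2)/((2\gamma-b)s_1)$.

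(iii) Put $\lambda:=-b$. Here $\tau(H)=H_{11}+H_{22}$, and $G_T$ is the sum of separate forms for the two rows. The first row is the model for $Y$ alone, which is not resonant. By Theorem \ref{Thm_main}(i) and \eqref{Qse}, $\widehat b_T\stoch b$, with standard error $\OP(T^{-1})$. Theorem \ref{Thm_main}(ii) and \eqref{Qse} now give
\begin{equation}\label{bias}
\hgamma_T-\gamma=T/\Delta_T+\oP(1),
\end{equation}
where $\Delta_T$ is the squared distance of $X$ from the span of $1$ and $Y$ in $L^2([0,T],\dd t/(s_0+s_1Y_t))$.

In the present case
\[
\xi_t=P_0V+\ee^{\lambda t}P_\lambda V+\eta_t,\qquad\eta_t:=-\int_t^\infty\ee^{\lambda(t-s)}\dd M_s,
\]
and $P_\lambda V=(0,V_Y,V_X-rV_Y)^\top$. Put $x:=V_X/V_Y-r$, which is non-zero almost surely by Lemma \ref{Lem_atom}. Modulo the span of $1$ and $Y$, the function $X$ equals $(0,-x,1)\eta$.

For a non-random real $u$, let $\cM_t:=\int_0^t\ee^{-\lambda s}u\,\dd M_s$. By It\^o's formula and the stochastic Fubini theorem,
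\[
\int_0^T\ee^{-\lambda t}(u\eta_t)^2\dd t=\int_0^T\ee^{\lambda t}\bigl(\langle\cM\rangle_\infty-\langle\cM\rangle_t\bigr)\dd t
+2\int_0^\infty\!\!\int_0^{s\wedge T}\ee^{\lambda t}(\cM_s-\cM_t)\,\dd t\,\dd\cM_s .
\]
Since $\|\cM_s-\cM_t\|_4\le C\ee^{-\lambda t/2}$ for $s\ge t$, the last term has second moment $\mathrm O(T)$. By \eqref{cinf} and polarization,
\[
\frac1T\int_0^T\ee^{-\lambda t}\eta_t\eta_t^\top\dd t\stoch\frac{c_\infty}\lambda=\frac{V_Y}\lambda\diag(0,\sigma_1^2,s_1).
\]
In the weighted space, the Gram matrix of $1$ and $\ee^{-\lambda T/2}Y$ converges to a non-singular diagonal matrix. Their inner products with the coordinates of $\eta$ are $\OP(1)$, since $\|\eta_t\|_2\le C\ee^{\lambda t/2}$. So the projection of $(0,-x,1)\eta$ onto their span has norm $\OP(1)$, and
\[
\frac{\Delta_T}T\stoch\frac{s_1+\sigma_1^2x^2}{\lambda s_1}.
\]
Substituting this in \eqref{bias} completes the proof.
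\proofend

\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{Moments}\label{App_mom}

The following bound by a gamma law holds uniformly in time and in the matrix $A$.

\begin{Lem}\label{Lem_gamma}
Let $m\ge1$ and $\nu:=\min_{1\le j\le m}2a_j/\sigma_j^2$. For $1\le i\le m$, $t\ge0$ and $x>-\nu$,
\[
\EE\exp\bigl(-xY^i_t/\EE Y^i_t\bigr)\le(1+x/\nu)^{-\nu}.
\]
\end{Lem}

\Proof
Let $v(s)\in\RR^m$ solve the Riccati system $v_j'=\sum_{l\le m}A_{lj}v_l-\frac12\sigma_j^2v_j^2$, with $v_i(0)=x/\EE Y^i_t$ and $v_j(0)=0$ for $j\ne i$. Since $A_{lj}\ge0$ for $l\ne j$, we have $xv_j(s)\ge0$ for all $j$. Put
\[
\psi(s):=\sum_jv_j(s)\EE Y^j_{t-s},\qquad\phi(s):=\int_0^s\sum_ja_jv_j(r)\,\dd r .
\]
Since $\sigma_j^2/2\le a_j/\nu$ and the $v_j$ have a common sign,
\[
\psi'(s)=-\phi'(s)-\frac12\sum_j\sigma_j^2v_j(s)^2\EE Y^j_{t-s}\ge-\phi'(s)\bigl(1+\psi(s)/\nu\bigr).
\]
Hence $1+\psi(s)/\nu\ge(1+x/\nu)\ee^{-\phi(s)/\nu}>0$. Thus $\psi\in(-\nu,0]$ if $x\le0$. If $x>0$, then $\psi$ decreases, so $\psi\in[0,x]$. In both cases $v$ exists on $[0,t]$.

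By It\^o's formula, $\exp\bigl(-\phi(t-s)-\sum_jv_j(t-s)Y^j_s\bigr)$, $s\in[0,t]$, is a positive local martingale. So the expectation in the statement is at most
\[
\ee^{-\psi(t)-\phi(t)}\le\ee^{-\psi(t)}\bigl(1+\psi(t)/\nu\bigr)^\nu(1+x/\nu)^{-\nu}\le(1+x/\nu)^{-\nu}.
\]
\proofend

\noindent{\bf Proof of Proposition \ref{Pro_mom}.}
(i) The vector $\EE Y_t$ solves a linear system with non-negative off-diagonal coefficients, positive constant inputs and a positive initial value. Order the irreducible classes so that each receives input only from the constants and from earlier classes. If a class has Perron root $\rho$, then the entries of its matrix exponential are at most $C\ee^{\rho t}$ for $t\ge0$, and at least $C^{-1}\ee^{\rho t}$ for $t\ge1$. If its largest input is $\asymp\omega$, then each of its coordinates is $\asymp\ee^{\rho t}+\int_0^t\ee^{\rho(t-s)}\omega(s)\,\dd s$. The claim follows by induction.

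(ii) Group the indices with equal $\omega_i$, and order the groups by decreasing growth. Let $E_g$ be the range of the sum of the $s_i$ in the first $g$ groups. Choose an orthonormal basis adapted to $E_1\subset E_2\subset\cdots$. To a basis vector in $E_g\ominus E_{g-1}$ assign the function $\omega_i$ of the $g$-th group. For $k\le m$ take $w_k:=\omega_k$. The matrix $(\bar c_{kl}(t)/\sqrt{w_k(t)w_l(t)})_{k,l\ge1}$ is continuous and positive definite, and it converges to a block diagonal positive definite matrix.

(iii) For $m=0$ there is nothing to prove. Otherwise, Lemma \ref{Lem_gamma} with $x=-\nu/2$ bounds all positive moments. The identity $y^{-p}=\Gamma(p)^{-1}\int_0^\infty x^{p-1}\ee^{-xy}\dd x$ bounds the negative moments of order $p<\nu$, and $\nu>1$. Finally, $\ee^{|A_{ii}|t}Y^i_t$ is a submartingale, so Doob's inequality gives the last assertion.
\proofend

\section{A lower bound for solutions of linear equations}

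\begin{Lem}\label{Lem_rough}
For every integer $q\ge1$ and all $C_0,\varepsilon>0$ there is $\delta>0$ with the following property. Let $L$ be a complex $q\times q$ matrix with spectral radius at most $C_0$, and let $\Sigma$ be a non-random positive semidefinite matrix. Let $\cM$ be a continuous $\CC^q$-valued martingale on $[0,1]$ with $\cM_0=0$ and
\[
\rho_t^{-1}\Sigma\le\frac{\dd}{\dd t}\langle\cM,\cM^*\rangle_t\le\rho'_t\Sigma,\qquad\EE\rho_t+\EE\bigl((\rho'_t)^2\bigr)\le C_0,
\]
for some positive processes $\rho$ and $\rho'$. Then, with probability at least $1-\varepsilon$, for every $u$ and every solution of $\zeta_t=\zeta_0+\int_0^tL\zeta_s\,\dd s+\cM_t$, the inequality
\[
|u\zeta_t|^2\ge\delta\sum_{j<q}\bigl(|uL^j\zeta_0|^2+\Sigma[uL^j]\bigr)
\]
holds on a subinterval of $[0,1]$ of length $\delta$.
\end{Lem}

\Proof
Write $\cM=\Sigma^{1/2}\widetilde\cM$, with $\widetilde\cM$ in the range of $\Sigma$. Then $\EE|\widetilde\cM_t-\widetilde\cM_s|^4\le C|t-s|^2$. So Kolmogorov's criterion applies. Moreover, the matrix of sums of squared increments of $\widetilde\cM$ over the partition of mesh $2^{-l}$ differs from its bracket by a term with second moment at most $C2^{-l}$. Also $\langle\cM,\cM^*\rangle_1\ge(\int_0^1\rho_t\,\dd t)^{-1}\Sigma$. Hence there are $K$ and $l_0$, depending only on $q$, $C_0$ and $\varepsilon$, such that with probability at least $1-\varepsilon$,
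\begin{equation}\label{rough}
|u(\cM_t-\cM_s)|^2\le K\Sigma[u]\,|t-s|^{2/5},\qquad
\Sigma[u]\le K\sum_{r=1}^{2^l}\bigl|u(\cM_{r2^{-l}}-\cM_{(r-1)2^{-l}})\bigr|^2
\end{equation}
for all $u$, all $s,t\in[0,1]$ and all $l\ge l_0$.

The rest of the proof is deterministic. Consider all $(L,\Sigma,\cM,\zeta,u)$ satisfying \eqref{rough}, normalized so that the sum in the statement equals $1$. The functions $f_j:=uL^j\zeta$ satisfy
\begin{equation}\label{chain}
f_j(t)=f_j(0)+\int_0^tf_{j+1}(s)\,\dd s+uL^j\cM_t,\qquad j<q .
\end{equation}
By the Cayley--Hamilton theorem, $f_q$ is a linear combination of $f_0,\dots,f_{q-1}$, with coefficients bounded in terms of $q$ and $C_0$. By Gronwall's lemma, all the $f_j$ are uniformly bounded and uniformly H\"older continuous. It therefore suffices to bound $\sup|f_0|$ away from zero.

Suppose that $f_j\to0$ uniformly along a sequence of such data, for some $j<q$. Inserting \eqref{chain} in the second inequality of \eqref{rough} gives $\limsup\Sigma[uL^j]\le C2^{-l}$ for every $l\ge l_0$. Thus $\Sigma[uL^j]\to0$, and $uL^j\cM\to0$ uniformly. By \eqref{chain}, $\int_0^tf_{j+1}(s)\,\dd s\to0$ uniformly in $t$. By equicontinuity, $f_{j+1}\to0$ uniformly. So $\sup|f_0|\to0$ would make every term of the normalized sum tend to zero, which is impossible.
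\proofend

\section{Two results from the literature}

\begin{Thm}{\bf(Stewart \cite{Ste})}\label{Thm_Ste}
Let $F$ be a real matrix of full column rank. Then the matrices $(F^\top DF)^{-1}F^\top D$ are bounded uniformly over all diagonal matrices $D$ with positive diagonal entries.
\end{Thm}

\begin{Thm}{\bf(van Zanten \cite[Theorem 4.1]{Zan})}\label{Thm_Zan}
Let $\cM$ be a continuous local martingale in $\RR^q$ with $\cM_0=0$. Let $K_T$ be invertible non-random matrices such that $K_T\to0$ and $K_T\langle\cM\rangle_TK_T^\top\stoch G$ for a random matrix $G$. Then $(K_T\cM_T,G)\distr(G^{1/2}Z,G)$, where $Z$ is standard normal and independent of $G$.
\end{Thm}

\end{document}
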